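# A SHORT PROOF AND A CORRECTION OF THE NORMAL LIMIT FOR RIDGE MAHALANOBIS DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorem 3 of Li, Jin and Wu (2024) asserts a normal limit for the ridge Mahalanobis distance of a sample point. The assertion is false as printed: under its own assumptions, the standardized distance tends to $-\infty$. We give a short, self-contained proof of the statements that replace it. The published centering and scale are correct for a new observation and for a deleted observation. For the distance in the published statement, both must be changed by explicit factors. We use the original model: an uncontaminated sample with independent components, $p/n\to c\in(0,\infty)$, population eigenvalues bounded away from zero and infinity, and four moments matching the standard normal. The component law is fixed or, more generally, has uniformly integrable fourth powers. The proof uses one rank-one identity, a symmetry argument and Lindeberg's replacement method, and cites no result from random matrix theory.

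*Key words and phrases:* Exchangeability, high dimension, leave-one-out, Mahalanobis distance, outlier detection.

## 1. Introduction

An observation is commonly declared an outlier when its distance from the center of the data exceeds a quantile of a null distribution. That distribution depends on whether the observation was itself used to estimate the center and the scatter. The dependence is negligible in fixed dimension, but not when the dimension is comparable to the sample size.

Let $X_1,\ldots,X_n$ be a random sample in $\mathbb R^p$ with covariance matrix $\Sigma$, and let $X_0$ be a further independent observation from the same population. Put

$$\bar X=\frac1n\sum_{i=1}^nX_i,\qquad S=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top,\qquad R=(S+\lambda I_p)^{-1},$$

where $\lambda>0$ is fixed. The ridge Mahalanobis distances are

$$d_k^2=(X_k-\bar X)^\top R\,(X_k-\bar X),\qquad k=0,1,\ldots,n.\tag{1.1}$$

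Li, Jin and Wu (2024), hereafter LJW, derive an outlier cutoff from their main distributional result, Theorem 3. It states that, for $1\le k\le n$,

$$\frac{d_k^2-p\Theta_1}{\sqrt{2p\Theta_2}}\xrightarrow{D}N(0,1),\tag{1.2}$$

where $\Theta_1$ and $\Theta_2$ are the functions of $S$ given in (2.2). Their argument imports the consistency of $\Theta_1$ and $\Theta_2$ from Ha et al. (2021); these estimators go back to Chen et al. (2011). It also uses truncation, the Marčenko–Pastur law, and a term-by-term expansion of a rank-two perturbation of an inverse matrix.

Several earlier results are close to this problem. Without a ridge, the different behavior of included and excluded observations is well known (Wilks (1963); Hardin and Rocke (2005)), and Holgersson and Dai (2014) obtain differently centered normal limits for two versions of the distance when $p$ is proportional to $n$. O'Rourke, Renfrew and Soshnikov (2011) prove normal limits for entries of functions of a sample covariance matrix, which covers ridge distances when the mean is known and $\Sigma=I_p$. Robinson and Latimer (2025) study shrinkage distances of a new observation for sub-Gaussian data. The first-order relation between $\operatorname{tr}(R\Sigma)$ and the sample spectrum is due to Ledoit and Péché (2011). For the uncentered sample covariance matrix, Stark and Dörnemann (2026) prove trace approximations that are sharper and more general than those needed here, using deterministic equivalents and averaging bounds for quadratic forms.

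Statement (1.2) cannot be proved, because it is false. In this paper we disprove it, and prove the correct limits for the same model, for every $c\in(0,\infty)$ and every $\lambda>0$. We know of no earlier correction. Two devices make the proof short. First, deleting an observation changes the centered matrix $S$ by exactly one rank-one term, so no rank-two expansion is needed. Second, the delicate estimate $p\Theta_1=\operatorname{tr}(R\Sigma)+o_p(\sqrt n)$ follows from the symmetry of the sample in a single display, (A.9). That step needs no limiting spectral distribution, fixed-point equation, martingale decomposition or deletion of a second observation.

The individual tools are not new. The rank-one update is that of Welford (1962), and the leave-one-out use of resolvents follows Silverstein and Bai (1995). Combining symmetry with stability under deletion is familiar from the analysis of cross-validation (Bousquet and Elisseeff (2002); Lei (2025)), and a related device appears in Chatterjee (2007). Normal limits for quadratic forms are classical; see Bhansali, Giraitis and Kokoszka (2007). We prove the one we need by the replacement method of Lindeberg (1922), as used for multilinear forms by Rotar' (1979).

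Section 2 gives the assumptions and the theorem, and locates the error in the published argument. Section 3 contains two examples, and Section 4 concludes. The Appendix contains the complete proof.

## 2. Methods and Properties

### 2.1. Model assumptions

As in LJW, let

$$X_i=TZ_i+\mu,\qquad i=0,1,\ldots,n,\tag{2.1}$$

where $T$ is a nonrandom $p\times p$ matrix, and all components of $Z_0,\ldots,Z_n$ are independent copies of a random variable $z$. We keep their numbering of the conditions, and write $\|\cdot\|$ for the spectral or Euclidean norm.

**Condition A1.** $n\to\infty$ and $c_n=p/n\to c\in(0,\infty)$.

**Condition A2.** $\Sigma=TT^\top$ is positive definite.

**Condition A4.** $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ remain bounded.

**Condition A5.** $\mathrm Ez=\mathrm Ez^3=0$, $\mathrm Ez^2=1$ and $\mathrm Ez^4=3$.

Their Condition A3, the convergence of the spectral distribution of $\Sigma$, is not needed.

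LJW do not say explicitly whether the law of $z$ may vary with $n$. We allow it to vary, provided that $z^4$ is uniformly integrable. This is automatic for a fixed law. Section 3.2 shows that the proviso cannot simply be dropped from the normal limits. The disproof of (1.2) does not use it.

### 2.2. Asymptotic properties

Let $m_j=p^{-1}\operatorname{tr}R^j$, and define

$$b=1-c_n(1-\lambda m_1),\qquad \Theta_1=\frac{1-\lambda m_1}{b},\qquad \Theta_2=\frac{1-\lambda m_1}{b^3}-\lambda\frac{m_1-\lambda m_2}{b^4}.\tag{2.2}$$

Thus $\Theta_j$ is the quantity $\Theta^{(j)}(\lambda,c_n,S_n)$ of LJW. Since $SR=I_p-\lambda R$,

$$b=1-\frac{\operatorname{tr}(SR)}n,\qquad pb\,\Theta_1=\operatorname{tr}(SR),\qquad pb^4\Theta_2=\operatorname{tr}\{(SR)^2\}-\frac{\{\operatorname{tr}(SR)\}^2}{n}.\tag{2.3}$$

The matrix $SR$ has rank at most $n-1$ and eigenvalues in $[0,1)$. Hence $0<b\le1$, and $\Theta_2>0$ unless $S=0$.

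For $1\le k\le n$, define the deleted distance

$$\tilde d_k^2=\frac{d_k^2}{1-d_k^2/(n-1)}.$$

By (A.2) below, this is (1.1) with the contribution of $X_k$ removed from $S$.

**Theorem 1.** *Assume Conditions A1, A2, A4 and A5, and fix $\lambda>0$. In parts (a) and (b), assume also that the law of $z$ is fixed, or more generally that $z^4$ is uniformly integrable. Let $1\le k\le n$.*

*(a) The published centering and scale are correct for a new or a deleted observation:*

$$\frac{d_0^2-p\Theta_1}{\sqrt{2p\Theta_2}}\xrightarrow{D}N(0,1),\qquad \frac{\tilde d_k^2-p\Theta_1}{\sqrt{2p\Theta_2}}\xrightarrow{D}N(0,1).$$

*(b) For an observation in the sample,*

$$\frac{d_k^2-b\,p\Theta_1}{b^2\sqrt{2p\Theta_2}}\xrightarrow{D}N(0,1).$$

*(c) The statistic in (1.2) tends to $-\infty$ in probability.*

The need for the factor $b$ in the centering can be seen from the exact identity

$$\frac1n\sum_{k=1}^nd_k^2=\operatorname{tr}(SR)=b\,p\Theta_1.$$

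The error in LJW is in their Lemma A.6. Their display (A.14) expresses the effect of removing $X_k$ through the term $-a_n\beta_k(X_k^\top R_0^{-1}X_k)^2$, in their notation, and its expectation is then claimed to be $O(1)$. But $a_n\sim1/n$, $\beta_k$ is of order one, and $X_k^\top R_0^{-1}X_k$ is of order $n$. The term is therefore of order $n$, while the scale in (1.2) is of order $\sqrt n$.

There is also a smaller gap in their Lemma A.4. Its proof applies the Lindeberg–Feller theorem to the coordinates of a rotated vector, which need not be independent for non-Gaussian data. Lemma A.1 below supplies the missing argument.

### 2.3. The cutoff value

Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. Under the assumptions of part (b), and by (2.3), the rule that flags $X_k$ when

$$d_k^2>\operatorname{tr}(SR)+z_\alpha\left[2\operatorname{tr}\{(SR)^2\}-\frac2n\{\operatorname{tr}(SR)\}^2\right]^{1/2}\tag{2.4}$$

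has asymptotic level $\alpha$ for each $k$. By part (c), the cutoff $p\Theta_1+z_\alpha\sqrt{2p\Theta_2}$ has asymptotic level zero for the same distance.

Like (1.2), these statements concern estimates computed from the whole of an uncontaminated sample. They do not cover the data-dependent subset used in the algorithms of LJW.

## 3. Examples

### 3.1. Identity covariance

Take $p=n$, $\Sigma=I_p$ and $\lambda=1$. Then $b=m_1=n^{-1}\operatorname{tr}(R\Sigma)$, and Lemma A.3 gives $b(1+b)\to1$ in probability. Hence $b\to(\sqrt5-1)/2$, and

$$\Theta_1\to\frac{\sqrt5-1}2\approx0.618,\qquad\text{whereas}\qquad\frac{d_k^2}p\to\frac{3-\sqrt5}2\approx0.382,$$

both in probability. So (1.2) fails already at first order, even for standard normal data.

### 3.2. A component law that varies with $n$

Let $\epsilon=n^{-2}$. Let $z$ be symmetric, with $z^2=1+\{2(1-\epsilon)/\epsilon\}^{1/2}$ with probability $\epsilon$, and $z^2=1-\{2\epsilon/(1-\epsilon)\}^{1/2}$ otherwise. Condition A5 holds, but $z^4$ is not uniformly integrable.

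With probability tending to one, $Z_0=\{1+O(n^{-1})\}e$, where $e$ is the vector of its signs. Put $B=T^\top RT$. Lemmas A.2 and A.3 do not use uniform integrability, and they show that the first statistic in Theorem 1(a) equals

$$\frac{e^\top Be-\operatorname{tr}B}{\sqrt{2\operatorname{tr}B^2}}+o_p(1).$$

Given $B$, the fraction has second moment

$$1-\frac{\sum_jB_{jj}^2}{\operatorname{tr}B^2}\le1-\frac{(\operatorname{tr}B)^2}{p\operatorname{tr}B^2}.$$

By Lemma A.3(iii) and the boundedness of $\|B\|$, the expectation of the right side stays bounded away from one. Fatou's lemma then rules out a standard normal limit.

## 4. Conclusion

Under the assumptions of Section 2.1, the limit (1.2) holds for new and deleted observations, and fails for observations in the sample. For the latter, the centering must be multiplied by $b$ and the scale by $b^2$. All of these facts follow from the same one-observation expansion. The null distribution of distances based on a minimum ridge covariance determinant subset is a separate question, which we have not addressed.

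## Appendix

We set up the notation and state three lemmas, and then prove the lemmas and Theorem 1. Conditions A1, A2, A4 and A5 are in force throughout.

By translation invariance, take $\mu=0$. Constants $C$ do not depend on $n$ or $k$. We write $O(\delta_n)$ for a quantity bounded surely by $C\delta_n$, and $O_{L_r}(\delta_n)$ for one whose $L_r$ norm is at most $C\delta_n$.

For $1\le k\le n$, let $\mathcal F_k$ be the $\sigma$-field generated by the other $n-1$ sample points, and let $\bar X_{(k)}$ be their mean. Put

$$S_k=\frac1n\sum_{i\ne k}(X_i-\bar X_{(k)})(X_i-\bar X_{(k)})^\top,\qquad R_k=(S_k+\lambda I_p)^{-1},$$

$$w_k=\frac{X_k-\bar X}{\sqrt{n-1}}=\frac{\sqrt{n-1}}n\,(X_k-\bar X_{(k)}).$$

Expanding $S$ about $\bar X_{(k)}$ gives the first identity below, and the definition of $S$ gives the second:

$$S=S_k+w_kw_k^\top,\qquad \frac1n\sum_{k=1}^nw_kw_k^\top=\frac S{n-1}.\tag{A.1}$$

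Let $q_k=w_k^\top R_kw_k$, $h_k=d_k^2/(n-1)=w_k^\top Rw_k$ and $f(x)=x/(1+x)$. The Sherman–Morrison formula yields

$$Rw_k=\frac{R_kw_k}{1+q_k},\qquad h_k=f(q_k),\qquad \tilde d_k^2=(n-1)q_k.\tag{A.2}$$

On $[0,\infty)$, we have $f'(x)=(1+x)^{-2}\le1$ and $|f''|\le2$. Define

$$t=\frac{\operatorname{tr}(R\Sigma)}n,\qquad s=\frac{\operatorname{tr}(R^2\Sigma)}n,\qquad v=\frac{\operatorname{tr}\{(R\Sigma)^2\}}n,\qquad \bar h=\frac1n\sum_{k=1}^nh_k=\frac{p-\lambda\operatorname{tr}R}{n-1}.$$

Both $R$ and $R_k$ have norm at most $1/\lambda$, and their difference has rank at most one. Consequently,

$$t,\ s,\ v,\ \bar h\ \text{ are }O(1),\text{ and change by }O(n^{-1})\text{ when }R\text{ is replaced by }R_k.\tag{A.3}$$

We write $t_k$ and $v_k$ for the values of $t$ and $v$ after this replacement.

**Lemma A.1.** *Suppose that $z^4$ is uniformly integrable. Let $Z$ be distributed as $Z_1$, and let $B\ne0$ be a symmetric random matrix, independent of $Z$, such that $\|B\|^2/\operatorname{tr}B^2\to0$ in probability. Then*

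$$\frac{Z^\top BZ-\operatorname{tr}B}{\sqrt{2\operatorname{tr}B^2}}\xrightarrow{D}N(0,1).$$

**Lemma A.2.** *Let $X$ be distributed as $X_1$, and let $\bar Y$ be the mean of $n$ or $n-1$ independent copies of $X_1$. Let $M$ be symmetric with $\|M\|\le C$, and suppose that $(M,\bar Y)$ is independent of $X$. Then*

$$X^\top MX=\operatorname{tr}(M\Sigma)+O_{L_2}(\sqrt n),\qquad (X-\bar Y)^\top M(X-\bar Y)=X^\top MX+O_{L_2}(1).$$

**Lemma A.3.** *The following hold.*

*(i) $\bar h=f(t)+o_p(n^{-1/2})$, $\ b^{-1}=1+t+o_p(n^{-1/2})$, and $c_n\Theta_1=t+o_p(n^{-1/2})$.*

*(ii) $c_n\Theta_2=v+o_p(1)$.*

*(iii) $\mathrm E(1/t)\le C$ and $v\ge t^2/c_n$. In particular, $1/t$ and $1/v$ are $O_p(1)$.*

**Proof of Lemma A.1.** By conditioning on $B$ and passing to subsequences along which the ratio converges almost surely, we may take $B$ to be nonrandom. Normalize so that $2\operatorname{tr}B^2=1$. Then $\|B\|\to0$.

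For a standard normal vector $(g_1,\ldots,g_p)^\top$, the claim follows by diagonalizing $B$ and applying Lyapunov's theorem, since $\operatorname{tr}B^4\le\|B\|^2/2\to0$.

Now replace the components $z_j$ of $Z$ by independent $g_j$, one at a time. At step $j$, let $y\in\{z_j,g_j\}$ be the $j$th component, and let $y_l$, $l\ne j$, be the current values of the others. The centered quadratic form equals $U_j+\Delta_j(y)$, where

$$\Delta_j(y)=2yL_j+B_{jj}(y^2-1),\qquad L_j=\sum_{l\ne j}B_{jl}y_l,$$

and $(U_j,L_j)$ is independent of $y$. By Condition A5, the first two moments of $\Delta_j(y)$ given $(U_j,L_j)$ are the same for both choices of $y$. Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le x^2\min(1,|x|)$, step $j$ changes the characteristic function at a fixed point $u$ by at most

$$C_u\max_y\mathrm E\left[\Delta_j(y)^2\min\{1,|\Delta_j(y)|\}\right].$$

Put $r_j^2=\sum_lB_{jl}^2$, so that $r_j\le\|B\|$ and $\sum_jr_j^2=1/2$. Steps with $r_j=0$ change nothing. For the others, let $\eta_j=\Delta_j(y)/r_j$. Then

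$$|\eta_j|\le2|yL_j/r_j|+|y^2-1|,\qquad \mathrm E(yL_j/r_j)^4\le9,$$

so the variables $\eta_j^2$ are uniformly integrable over $j$, $y$ and $n$. The total change is therefore at most

$$C_u\max_{j,y}\mathrm E\left[\eta_j^2\min\{1,\|B\|\,|\eta_j|\}\right]\to0.\qquad\square$$

**Proof of Lemma A.2.** By Condition A5, given $M$, the variable $X^\top MX$ has mean $\operatorname{tr}(M\Sigma)$ and variance $2\operatorname{tr}\{(M\Sigma)^2\}\le Cn$. This proves the first claim.

Each component of $T^{-1}\bar Y$ has fourth moment at most $3/(n-1)^2$, so $\|\bar Y\|^2=O_{L_2}(1)$ by Minkowski's inequality. The second claim now follows from

$$|\bar Y^\top M\bar Y|\le C\|\bar Y\|^2,\qquad \mathrm E(X^\top M\bar Y)^2=\mathrm E(\bar Y^\top M\Sigma M\bar Y)\le C.\qquad\square$$

**Proof of Lemma A.3.** For a symmetric $\mathcal F_k$-measurable matrix $M$ with $\|M\|\le C$, Lemma A.2 gives

$$w_k^\top Mw_k=n^{-1}X_k^\top MX_k+O_{L_2}(n^{-1})=n^{-1}\operatorname{tr}(M\Sigma)+O_{L_2}(n^{-1/2}).\tag{A.4}$$

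Taking $M=R_k$ and setting $\xi_k=n^{-1}X_k^\top R_kX_k-t_k$, we obtain

$$q_k=t_k+\xi_k+O_{L_2}(n^{-1}),\tag{A.5}$$

where

$$\mathrm E(\xi_k\mid\mathcal F_k)=0,\qquad \xi_k=O_{L_2}(n^{-1/2}).\tag{A.6}$$

Taylor's formula at $t_k$, together with (A.2) and (A.3), gives

$$h_k-f(t)=f'(t_k)\xi_k+O_{L_1}(n^{-1}).\tag{A.7}$$

*(i)* Let $D=\sqrt n\{\bar h-f(t)\}$, and let $D_1$ be the same expression with $R_1$ in place of $R$. Then $D_1$ is $\mathcal F_1$-measurable, so (A.3) and (A.6) give

$$D-D_1=O(n^{-1/2}),\qquad \mathrm E\{f'(t_1)\xi_1\tanh D_1\}=0.\tag{A.8}$$

Both $D$ and $t$ are symmetric functions of the sample. Hence $\mathrm E[\{h_k-f(t)\}\tanh D]$ does not depend on $k$. Since $\tanh$ is bounded and 1-Lipschitz, (A.6)–(A.8) yield

$$\begin{aligned}\mathrm E(D\tanh D)&=\sqrt n\,\mathrm E[\{h_1-f(t)\}\tanh D]\\&=\sqrt n\,\mathrm E\{f'(t_1)\xi_1(\tanh D-\tanh D_1)\}+O(n^{-1/2})=O(n^{-1/2}).\end{aligned}\tag{A.9}$$

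The function $x\tanh x$ is nonnegative and strictly increasing in $|x|$, so $D\to0$ in probability. This is the first claim. The other two follow because $t$ is bounded and

$$b=1-\bar h+O(n^{-1}),\qquad 1-f(t)=(1+t)^{-1},\qquad c_n\Theta_1=b^{-1}-1.$$

*(ii)* Let $A$ be $I_p$ or $\Sigma$. By (A.2)–(A.6),

$$w_k^\top RARw_k=f'(q_k)\,w_k^\top R_kAR_kw_k=f'(t)\,\frac{\operatorname{tr}(RAR\Sigma)}n+O_{L_2}(n^{-1/2}).$$

Average over $k$, using (A.1) and $RSR=R-\lambda R^2$. Since $f'(t)=b^2+o_p(1)$ by (i), the two choices of $A$ give

$$c_n(m_1-\lambda m_2)=b^2s+o_p(1),\qquad t-\lambda s=b^2v+o_p(1).$$

As $b^{-1}=O_p(1)$, it follows from (2.2) and (i) that

$$c_n\Theta_2=\frac1{b^2}\left\{c_n\Theta_1-\lambda\,\frac{c_n(m_1-\lambda m_2)}{b^2}\right\}=\frac{t-\lambda s}{b^2}+o_p(1)=v+o_p(1).$$

*(iii)* By the Cauchy–Schwarz inequality, $\operatorname{tr}R\cdot\operatorname{tr}(S+\lambda I_p)\ge p^2$. Therefore

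$$\frac1t\le\frac{n\|\Sigma^{-1}\|}{p^2}\operatorname{tr}(S+\lambda I_p).$$

The right side has bounded expectation, since $\mathrm E\operatorname{tr}S\le\operatorname{tr}\Sigma$. Finally, $B=T^\top RT$ satisfies $nv=\operatorname{tr}B^2\ge(\operatorname{tr}B)^2/p=n^2t^2/p$. $\square$

**Proof of Theorem 1.** Put $\sigma=\sqrt{2p\Theta_2}$. By Lemma A.3 and (A.3), the ratios $\sigma^2/(2nv)$ and $\sigma^2/(2nv_k)$ tend to one in probability. Moreover, $\sigma/\sqrt n$ and $\sqrt n/\sigma$ are both $O_p(1)$.

Apply Lemma A.1 to $(Z_0,T^\top RT)$ and to $(Z_k,T^\top R_kT)$. These matrices have bounded norm, and the traces of their squares are $nv$ and $nv_k$, which tend to infinity in probability. Hence, under the assumptions of parts (a) and (b),

$$\frac{X_0^\top RX_0-nt}\sigma\xrightarrow{D}N(0,1),\qquad \frac{n\xi_k}\sigma\xrightarrow{D}N(0,1).\tag{A.10}$$

*(a)* Lemma A.3(i) gives $p\Theta_1=nt+o_p(\sqrt n)$. By Lemma A.2, and by (A.2), (A.3) and (A.5),

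$$d_0^2-p\Theta_1=X_0^\top RX_0-nt+o_p(\sqrt n),\qquad \tilde d_k^2-p\Theta_1=n\xi_k+o_p(\sqrt n).$$

Now apply (A.10).

*(b)* By (2.3), (A.7) and Lemma A.3(i),

$$d_k^2-b\,p\Theta_1=(n-1)(h_k-\bar h)=b^2\,n\xi_k+o_p(\sqrt n).\tag{A.11}$$

Since $b^{-1}=O_p(1)$, the claim again follows from (A.10).

*(c)* The expansion (A.11) does not use uniform integrability, and by (A.6) its right side is $O_p(\sqrt n)$. Since $p\Theta_1=n(1-b)/b$,

$$d_k^2-p\Theta_1=-n\frac{(1-b)^2}b+O_p(\sqrt n)=-n\left\{\frac{t^2}{1+t}+o_p(1)\right\}.$$

As $1/t=O_p(1)$ and $\sigma=O_p(\sqrt n)$, the ratio $(d_k^2-p\Theta_1)/\sigma$ tends to $-\infty$ in probability. $\square$
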